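\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cEs}{\mathcal{E}_{\rm sm}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

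\begin{document}
\title{The Optimal Cost of Rejection Sampling\\ for the Restricted Gaussian Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Chen realize the restricted Gaussian oracle of a convex $M$-Lipschitz potential on $\R^d$ by rejection sampling from a Gaussian, with a stepsize of order $1/(M^2d)$. We determine how much any other proposal can gain. The proposal may be selected by $S$ arbitrary bits of information about the potential. For $\mathrm{poly}(d)\le S\le(cd)^{d/2}$, the largest stepsize with a bounded expected number of trials is $\Theta(S^{4/d}/(M^2d))$. For $L$-smooth potentials it is $\Theta(S^{2/d}/(Ld))$. For both classes we also find the exponent of the optimal number of trials, including its leading constant. The Gaussian proposal attains this exponent when $S=e^{o(d)}$. For exponential $S$ it is attained by a new randomized bundle method, so that arbitrary information is asymptotically no better than cutting planes.
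\end{abstract}

\section{Introduction}

The alternating sampling framework of Lee, Shen and Tian \cite{LST} reduces sampling from $\exp(-F)$ to the restricted Gaussian oracle (RGO), which draws from a density proportional to $\exp(-F(x)-\|x-y\|^2/(2\eta))$. The number of oracle calls scales as $1/\eta$. An implementation of the RGO is therefore judged by the largest stepsize $\eta$ at which it remains cheap.

Liang and Chen \cite{LC} implement the RGO in two stages. An optimization stage, either a proximal step or a bundle method, locates the mode. A sampling stage then runs rejection sampling with a Gaussian centered there. The expected number of trials is bounded when $\eta=O(1/(M^2d))$ for convex $M$-Lipschitz $F$, and when $\eta=O(1/(Ld))$ for convex $L$-smooth $F$. The same design appears in \cite{CCSW,DL,LC2}.

In this design, the only thing the proposal retains from the optimization stage is its center. One could instead keep the whole cutting-plane model, fit a covariance or a mixture, or train a large generative model. We ask how far such changes can go.

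{\bf Our contributions.} We allow the proposal to be any distribution selected by $S$ bits that depend arbitrarily on $F$ and $y$. Put $\tau=\sqrt{1-S^{-2/d}}$. We show that the logarithm of the best worst-case expected number of trials is asymptotically
\begin{equation}\label{eq:intro}
\int_{\tau M\sqrt\eta}^{M\sqrt\eta}\frac{\sqrt{u^2+4d}-u}{2}\,du
\qquad\text{and}\qquad
d\log\frac{\sqrt{1+\eta L}+\tau}{1+\tau\sqrt{1+\eta L}}
\end{equation}
in the Lipschitz and smooth cases, respectively. Theorems \ref{thm:exponent} and \ref{thm:smooth-total} give the precise regimes. They follow from upper and lower bounds that hold in every dimension $d\ge2$.

At $\tau=0$, the exponents \eqref{eq:intro} are attained by the Gaussian proposal of \cite{LC}. In particular, no proposal of subexponential description length improves its stepsize by more than a constant factor. Reaching the dimension-free stepsize $1/M^2$ takes $d^{d/4}e^{O(d)}$ bits. The lower bounds also hold for proposals built from exact value, subgradient and proximal queries.

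The matching upper bounds come from a bundle method whose model is used as the proposal. Its query points are drawn by smoothing a transport map from the Gaussian to the current proposal. An entropy inequality shows that this rule does as well on every potential as any rule can do on the hard examples. As a by-product, the Euclidean ball is asymptotically the hardest convex body to approximate in volume by circumscribed polytopes (Corollary \ref{cor:polytope}).

These results concern one RGO call with a worst-case center, as do Propositions 3.2, 3.6 and 5.2 of \cite{LC}. They make no claim about the average over the centers visited by a Markov chain. We count bits, queries and trials, and not arithmetic operations.

{\bf Related work.} Gopi, Lee and Liu \cite{GLL} and Fan, Yuan and Chen \cite{FYC} reach larger stepsizes with approximate RGOs. Vence-Nogueira \cite{VN} gives an exact RGO at $\eta=1/M^2$, and determines the dimension-free query complexity for Lipschitz potentials that need not be convex. The acceptance tests in these works evaluate the potential at auxiliary random points. Our lower bound shows that a better proposal in the classical test could not have replaced this device. Table \ref{tab} compares the stepsizes.

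\begin{table}[H]
\centering
\begin{tabular}{|c|l|c|c|}
\hline
Paper & Method & $M$-Lipschitz & $L$-smooth\\ \hline
\cite{LC} & rejection, Gaussian proposal & $\Omega(1/(M^2d))$ & $\Omega(1/(Ld))$\\
\cite{GLL,FYC} & approximate, auxiliary points & $\tilde\Omega(1/M^2)$ & $\tilde\Omega(1/(L\sqrt d))$ \cite{FYC}\\
\cite{VN} & exact, auxiliary points & $\Omega(1/M^2)$ & \\
this paper & rejection, best $S$-bit proposal & $\Theta(S^{4/d}/(M^2d))$ & $\Theta(S^{2/d}/(Ld))$\\ \hline
\end{tabular}
\caption{Stepsizes with bounded expected cost. The last row is for $d^C\le S\le(cd)^{d/2}$.}\label{tab}
\end{table}

Cutting-plane envelopes go back to Gilks and Wild \cite{GW}. Optimality results for rejection sampling are known in one dimension \cite{CGLLR} and for H\"older densities in fixed dimension \cite{ALCB}. The preprint \cite{STR} bounds from below the smoothness of good envelopes for a Gaussian restricted to an orthant. General query lower bounds for log-concave sampling appear in \cite{CDLLN}. We know of no earlier lower bound for arbitrary proposals for the RGO, and of no earlier form of \eqref{eq:intro}.

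Our hard examples descend from the lower bounds for deterministic volume computation of Elekes \cite{El} and B\'ar\'any and F\"uredi \cite{BF}. Balls with random spikes are also used by Nasz\'odi \cite{Na}. The entropy step uses triangular transport and concavity of the logarithm, as in Rioul's proof of the entropy power inequality \cite{Ri}. The change of measure that follows it is standard in rate-distortion theory; see \cite{KV}.

{\bf Organization.} Section \ref{sec:form} sets up the problem. Section \ref{sec:key} proves the two non-asymptotic bounds for Lipschitz potentials, and Section \ref{sec:nonsmooth} derives their consequences. Section \ref{sec:smooth} treats smooth potentials, and Section \ref{sec:conclusion} concludes. The appendices contain auxiliary estimates and the remaining proofs.

\section{Problem formulation and the Gaussian proposal}\label{sec:form}

Throughout, $d\ge2$, $\gamma=\mathcal N(0,I_d)$, $G\sim\gamma$, and $\B$ is the closed unit ball. The letters $c,C$ denote positive universal constants. For a random vector, $\Var X=\E\|X-\E X\|^2$. Write
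\[
Z(f)=\int e^{-f}d\gamma,\qquad \pi_f=\frac{e^{-f}\gamma}{Z(f)}.
\]
The substitution $f(x)=F(y+\sqrt\eta x)-F(y)$ turns an RGO call into a draw from $\pi_f$. If $F$ is convex and $M$-Lipschitz, then $f$ lies in
\[
\cL_\lambda=\{f:\ f\text{ is convex and $\lambda$-Lipschitz},\ f(0)=0\},\qquad\lambda=M\sqrt\eta.
\]
The extra term $\mu\|x-x^0\|^2/2$ considered in \cite{LC} only moves $y$ and replaces $\eta$ by $\eta/(1+\eta\mu)$.

\begin{definition}
The cost of a probability measure $\rho$ as a proposal for $f$ is
\[
\cost(\rho,f)=\inf\{A:\ \pi_f\le A\rho\text{ as measures}\}\in[1,\infty].
\]
The optimal cost with $S$ bits on a class $\cF$ is
\[
A_S(\cF)=\inf_{\rho_1,\dots,\rho_{2^S}}\ \sup_{f\in\cF}\ \min_{k}\ \cost(\rho_k,f).
\]
\end{definition}

The cost is the expected number of trials when the best envelope constant is supplied for free. Nothing is assumed about the form of the $\rho_k$, or about how $k$ is found. To cover exact real arithmetic we use a second model.

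\begin{definition}
A $Q$-query construction is a measurable, adaptive, randomized procedure that makes at most $Q$ queries and outputs a proposal. A query $(x,h)\in\R^d\times(0,\infty)$ returns $f(x)$, the least-norm subgradient $f'(x)$, and the minimizer of $f+\|\cdot-x\|^2/(2h)$.
\end{definition}

Every minorant $\ell\le f$ with $Z(\ell)<\infty$ gives a proposal $\pi_\ell$, and
\begin{equation}\label{eq:gap}
\log\cost(\pi_\ell,f)\le\gap(\ell):=\log Z(\ell)-\log Z(f).
\end{equation}

Let $r(u)=(\sqrt{u^2+4d}-u)/2$, the positive root of $r^2+ur=d$. For $\tau\in[0,1)$ define
\[
\cE(\tau)=\int_{\tau\lambda}^{\lambda}r(u)\,du,\qquad n(\tau)=(1-\tau^2)^{-(d-1)/2}.
\]
On $(0,\infty)$, the function $r$ decreases, $ur(u)$ increases, and $r(u)\le\min\{\sqrt d,d/u\}$. Hence
\begin{equation}\label{eq:Ebounds}
(1-\tau)\lambda r(\lambda)\le\cE(\tau)\le\min\{(1-\tau)\lambda\sqrt d,\ d\log(1/\tau)\}.
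\end{equation}
We also write $\psi(u)=\E e^{-u\|G\|}$. Lemma \ref{lem:radial} shows that $-(\log\psi)'$ lies between $(1-1/d)r$ and $r$.

Our benchmark is the following version of \cite[Proposition 3.2]{LC} for all stepsizes.

\begin{proposition}\label{prop:gauss}
Let $f\in\cL_\lambda$ and let $x^*$ minimize $f+\|\cdot\|^2/2$. Then $\log\cost(\mathcal N(x^*,I_d),f)\le\cE(0)$.
\end{proposition}
\begin{proof}
Since $-x^*\in\partial f(x^*)$, the function $\ell(x)=f(x^*)-\inner{x^*}{x-x^*}$ is a minorant, and $\pi_\ell=\mathcal N(x^*,I_d)$. By the symmetry of $G$ and Lemma \ref{lem:radial},
\[
Z(f)/Z(\ell)=\E e^{-(f-\ell)(x^*+G)}\ge\E e^{-\lambda\|G\|-\inner{x^*}{G}}\ge\psi(\lambda)\ge e^{-\cE(0)}.\qedhere
\]
\end{proof}

\section{Key result: matching bounds on the cost of a proposal}\label{sec:key}

Subsection \ref{sub:lower} constructs a hard potential for any list of proposals. Subsection \ref{sub:alg} describes the bundle method, and Subsection \ref{sub:analysis} shows that it matches the lower bound.

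\subsection{A hard potential for every list of proposals}\label{sub:lower}

A proposal has to dominate the target along every ray, but it can give extra weight to only a minority of rays.

\begin{lemma}\label{lem:light}
For each probability measure $\rho$ there is a set of unit vectors, called light for $\rho$, that has uniform measure at least $1/2$ and satisfies the following. If $u$ is light and $f$ is continuous with $Z(f)<\infty$, then
\[
\cost(\rho,f)\ge\frac{\E e^{-f(\|G\|u)}}{2Z(f)}.
\]
For any $\rho_1,\dots,\rho_{2^S}$, some set $U$ of at most $S+1$ unit vectors contains a light vector for every $\rho_k$.
\end{lemma}
\begin{proof}
Let $\underline\rho(x)=\liminf_{j\to\infty}\rho(x+\B/j)/\gamma(x+\B/j)$. By the differentiation theorem for measures, $\int\underline\rho\,d\gamma\le1$. Call $u$ light if $\E\underline\rho(\|G\|u)\le2$. Polar coordinates and Markov's inequality show that the light vectors have measure at least $1/2$.

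If $\pi_f\le A\rho$, then continuity gives $e^{-f(x)}/Z(f)\le A\underline\rho(x)$ at every $x$. Put $x=\|G\|u$ and take expectations to get the displayed bound.

Finally, choose $S+1$ independent uniform unit vectors. The probability that some $\rho_k$ has no light vector among them is at most $2^S2^{-S-1}<1$.
\end{proof}

We stretch the level sets of the potential along these rays. For $t\in(0,1)$ and a finite set $U$ of unit vectors, let
\[
K_{t,U}=\conv(t\B\cup U\cup(-U)).
\]
For a compact convex set $K$, let $h_K$ be its support function and put $w(K)=\E h_K(\omega)$, with $\omega$ uniform on the sphere. Urysohn's inequality \cite{Sch} states that $\vol K\le\vol(w(K)\B)$. Centered balls maximize $\gamma$ among sets of given volume, so
\begin{equation}\label{eq:ury}
\gamma(K)\le\gamma(w(K)\B).
\end{equation}
The next lemma says that $n(t)$ spikes barely change $w$. It is proved in Appendix \ref{app:proofs}.

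\begin{lemma}\label{lem:width}
For every unit vector $u$ we have $\Pb(|\inner u\omega|>t)\le1/n(t)$. If $|U|\le n(t)$, then
\[
w(K_{t,U})\le t\Big(1+\frac{1-t^2}{t^2d}\Big).
\]
Under the same condition, $w(K_{t,U})\le\tau$ for the number $\tau$ defined by $n(\tau)=e\,n(t)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $\lambda>0$, $\tau\in(0,1)$ and $A=\frac12\exp\big((1-\frac{3}{\tau^2d})\cE(\tau)\big)$.
\begin{itemize}
\item[a)] If $S+1\le n(\tau)$, then $A_S(\cL_\lambda)\ge A$.
\item[b)] If $4Q\le n(\tau)$, then for every $Q$-query construction there is $f\in\cL_\lambda$ on which its proposal has cost at least $A$ with probability at least $1/4$.
\end{itemize}
In both parts the hard potential is a norm, so the mode of the target is known in advance.
\end{theorem}
\begin{proof}
We may assume $\tau^2d>3$, since otherwise $A<1$. For $|U|\le n(\tau)$, let $K=K_{\tau,U}$, write $\|\cdot\|_K$ for its gauge, and set
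\begin{equation}\label{eq:fU}
f_U(x)=\tau\lambda\|x\|_K=\lambda\max\{\inner ax:\ \|a\|\le1,\ |\inner au|\le\tau\text{ for all }u\in U\}.
\end{equation}
Then $f_U\in\cL_\lambda$, and $\E e^{-f_U(\|G\|u)}\ge\psi(\tau\lambda)$ for $u\in U$.

Put $\epsilon=(1-\tau^2)/(\tau^2d)$, so that $\epsilon/(1-\tau)\le2/(\tau^2d)<1$. By \eqref{eq:ury} and Lemma \ref{lem:width},
\[
Z(f_U)=\int_0^\infty e^{-z}\gamma\Big(\frac z{\tau\lambda}K\Big)dz\le\psi\Big(\frac{\tau\lambda}{w(K)}\Big)\le\psi((1-\epsilon)\lambda).
\]
Suppose $U$ contains a light vector for $\rho$. Lemmas \ref{lem:light} and \ref{lem:radial} and the monotonicity of $r$ give
\[
\log(2\cost(\rho,f_U))\ge\Big(1-\frac1d\Big)\int_{\tau\lambda}^{(1-\epsilon)\lambda}r(u)\,du
\ge\Big(1-\frac1d\Big)\Big(1-\frac{\epsilon}{1-\tau}\Big)\cE(\tau).
\]
Thus $\cost(\rho,f_U)\ge A$. Part a) follows by taking the set $U$ of Lemma \ref{lem:light}.

For b), let $U=\{u\}$ and $f_\circ=\lambda\|\cdot\|$. We claim that a query $(x,h)$ with $|\inner ux|\le\tau\|x\|$ has the same answer for $f_U$ and $f_\circ$. At $x=0$ all three replies vanish. For $x\ne0$, the unique maximizer in \eqref{eq:fU} is $x/\|x\|$, so the values and subgradients agree. The proximal point is $x$ minus the projection of $x$ onto $h\,\partial f(0)$. The projection onto $h\lambda\B$ lies in the subset $h\,\partial f_U(0)$, so the proximal points agree too.

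Fix the random seed and run the construction on $f_\circ$. This gives queries and a proposal $\rho$ that do not depend on $u$. For uniform $u$, with probability at least $1/2-Q/n(\tau)\ge1/4$, the vector $u$ is light for $\rho$ and every query satisfies $|\inner ux|\le\tau\|x\|$. On this event the run on $f_U$ also outputs $\rho$, and $\cost(\rho,f_U)\ge A$. Averaging over the seed and applying Fubini's theorem yields a fixed $u$ as required.
\end{proof}

\begin{remark}
Updating the envelope after each rejection does not avoid this bound. Suppose each trial uses an envelope $a\rho$ that dominates $e^{-f}\gamma$ for all $f\in\cL_\lambda$ consistent with the answers so far. Run the sampler on $f_\circ$. While at most $n(\tau)/4$ queries have been made, some $f_{\{u\}}$ with $u$ light is consistent, which forces $a\ge\psi(\tau\lambda)/2$. Each such trial is therefore accepted with probability at most $2e^{-(1-1/d)\cE(\tau)}$.
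\end{remark}

\subsection{A bundle method for the proposal}\label{sub:alg}

Write $c_y(x)=f(y)+\inner{f'(y)}{x-y}$ for the cut at $y$. Algorithm \ref{alg} maintains a cutting-plane model $\ell_j\le f$ and aims to decrease $Z(\ell_j)$.

The algorithm uses the Knothe--Rosenblatt map $T$ from $\gamma$ to $\pi_{\ell_j}$. Its coordinate $T_i(g)$ is the quantile of level $\Phi(g_i)$ of the $i$th coordinate under $\pi_{\ell_j}$, conditional on the earlier coordinates being $T_1(g),\dots,T_{i-1}(g)$. Here $\Phi$ is the standard normal distribution function. The map depends only on the model, so forming it takes no queries.

\begin{algorithm}[H]
\caption{Bundle method for a rejection proposal}\label{alg}
\begin{algorithmic}
\STATE 0. Given $\tau\in(0,1)$ and $N\ge1$, set $y_0=0$, $\ell_0=c_{y_0}$ and $j=0$;
\STATE 1. Let $T$ be the Knothe--Rosenblatt map from $\gamma$ to $\pi_{\ell_j}$, and put
\[
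m=\E T(G),\qquad\sigma^2=\Var T(G),\qquad\hat T(z)=\E T\big(\tau z+\sqrt{1-\tau^2}\,G\big);
\]
\STATE 2. Set $s=\max\{\tau,r(\lambda)/\sigma\}$;
\STATE 3. Draw $G'\sim\gamma$ and query $f$ and $f'$ at $y_{j+1}=m+(s/\tau)(\hat T(G')-m)$;
\STATE 4. Set $\ell_{j+1}=\max\{\ell_j,c_{y_{j+1}}\}$;
\STATE 5. Increase $j$ by one. If $j=N$, return $\pi_{\ell_N}$; otherwise go to step 1.
\end{algorithmic}
\end{algorithm}

To analyze an iteration, let $(G,G')$ be jointly Gaussian with standard marginals and cross-covariance $\tau I_d$. Put
\begin{equation}\label{eq:coupling}
X=T(G),\qquad\hat X=\hat T(G')=\E[X\mid G'],\qquad Y=m+(s/\tau)(\hat X-m).
\end{equation}
Then $X$ follows the current proposal and $Y$ is the query point. Since cuts are affine, $\E c_Y(X)=\E c_Y(\hat X)$. We will show that if the gap is large, the new cut lies above the old model at the correlated point $X$ on average. Passing from a correlated point to an independent one then costs a factor of about $(1-\tau^2)^{-d/2}$.

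\subsection{Analysis of the bundle method}\label{sub:analysis}

Conditional expectation given $G'$ multiplies Hermite polynomials of degree $k$ by $\tau^k$. Therefore every square-integrable vector function $v$ satisfies
\begin{equation}\label{eq:mehler}
\Var\big(\E[v(G)\mid G']\big)\le\tau^2\Var v(G).
\end{equation}
The following lemma is the main step.

\begin{lemma}\label{lem:transport}
Let $f$ be convex with at most quadratic growth, and let $\ell\le f$ be convex and Lipschitz. For any $s\ge\tau$, define \eqref{eq:coupling} using the Knothe--Rosenblatt map from $\gamma$ to $\pi_\ell$. Then:
\begin{itemize}
\item[a)] $\E(Y-\hat X)=0$, $\ \E\|Y-\hat X\|^2\le(s-\tau)^2\sigma^2$, and $\E\|Y\|^2\le\|m\|^2+s^2\sigma^2$;
\item[b)] $\E f(Y)-\E\ell(X)\ge\gap(\ell)+d\log s+(1-s^2)\sigma^2/2$.
\end{itemize}
\end{lemma}
\begin{proof}
Part a) follows from $\E\hat X=m$ and the bound $\Var\hat X\le\tau^2\sigma^2$ given by \eqref{eq:mehler}.

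For b), let $\cH$ denote differential entropy. The marginal densities of $\pi_\ell$ are positive, continuous and log-concave, and have finite entropy. The function $T_i$ depends only on $g_1,\dots,g_i$ and is continuously differentiable in $g_i$. Its derivative $\partial_iT_i>0$ is the ratio of $\Phi'(g_i)$ to the conditional density of the $i$th coordinate at $T(g)$. Thus $\log\partial_iT_i(G)$ is integrable, and
\[
\cH(X)=\cH(G)+\sum_{i=1}^d\E\log\partial_iT_i(G).
\]

The map $\hat T$ is also triangular, and it is smooth because $T\in L^2(\gamma)$. The difference quotients of $T_i$ in $g_i$ are nonnegative, so Fatou's lemma gives, for every $z$,
\[
\partial_i\hat T_i(z)\ge\tau\,\E\,\partial_iT_i\big(\tau z+\sqrt{1-\tau^2}\,G\big)>0.
\]
Hence $\hat T$ is a diffeomorphism onto its image. The change of variables formula and Jensen's inequality yield
\[
\cH(\hat X)=\cH(G')+\sum_{i=1}^d\E\log\partial_i\hat T_i(G')\ge\cH(X)+d\log\tau.
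\]
It follows that $\cH(Y)\ge\cH(X)+d\log s$.

Let $\kappa_d=\frac d2\log(2\pi)$. The relative entropy of $Y$ with respect to $\pi_f$ is nonnegative, and that of $X$ with respect to $\pi_\ell$ is zero. These facts read
\begin{align*}
\log Z(f)&\ge\cH(Y)-\E f(Y)-\E\|Y\|^2/2-\kappa_d,\\
\log Z(\ell)&=\cH(X)-\E\ell(X)-(\|m\|^2+\sigma^2)/2-\kappa_d.
\end{align*}
Subtracting and using a) proves b).
\end{proof}

Let $\Gamma_j=\ell_{j+1}(X)-\ell_j(X)\ge0$. Given the past, this is a function of the pair $(G,G')$ in \eqref{eq:coupling}. The next lemma turns a bound on $\E\Gamma_j$ into an iteration count. It holds for any rules in steps 2 and 4 that keep $\ell_j\le\ell_{j+1}\le f$, and is proved in Appendix \ref{app:proofs}.

\begin{lemma}\label{lem:progress}
Let $V\ge2$ and $\Delta\ge0$. Suppose that in every iteration, conditionally on the past,
\[
\E\big[(f-\ell_j)(X)^2\big]\le V^2,\qquad\text{and}\qquad\E\Gamma_j\ge1/V\ \text{ whenever }\gap(\ell_j)>\Delta.
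\]
Then $\gap(\ell_N)\le\Delta$ with probability at least $9/10$, provided that
\[
N\ge(1-\tau^2)^{-d/2}\exp\big(C\tau\sqrt{d\log V}+C\log V\big).
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\lambda>0$, $\tau\in(0,1)$, $\delta\in(0,1]$ and $\Lambda=\log(2d(1+\lambda)/\delta)$. For a sufficiently large universal $C_0$, put
\begin{equation}\label{eq:N}
N=\Big\lceil(1-\tau^2)^{-d/2}\exp\big(C_0\tau\sqrt{d\Lambda}+C_0\Lambda\big)\Big\rceil.
\end{equation}
\begin{itemize}
\item[a)] For every $f\in\cL_\lambda$, Algorithm \ref{alg} makes $N+1$ queries, and $\gap(\ell_N)\le\cE(\tau)+\delta$ with probability at least $9/10$.
\item[b)] If $S\ge CdN\log N$, then $\log A_S(\cL_\lambda)\le\cE(\tau)+2\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix an iteration and write $\ell=\ell_j$. Integration by parts gives $\E\|X\|^2=d-\E\inner X{\nabla\ell(X)}$. Since $\ell$ is $\lambda$-Lipschitz, this implies
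\begin{equation}\label{eq:moment}
(\E\|X\|^2)^{1/2}\le\sqrt d+\lambda.
\end{equation}
Also $0\le f-\ell\le f-\ell_0\le2\lambda\|\cdot\|$. So the first hypothesis of Lemma \ref{lem:progress} holds with $V=\max\{2,1/\delta,2\lambda(\sqrt d+\lambda)\}$.

Conditioning on $G'$ and applying Lemma \ref{lem:transport}, we obtain
\begin{align*}
\E\Gamma_j&\ge\E c_Y(X)-\E\ell(X)=\E f(Y)-\E\ell(X)+\E\inner{f'(Y)}{\hat X-Y}\\
&\ge\gap(\ell)-\Big[\lambda(s-\tau)\sigma+\frac{(s^2-1)\sigma^2}2-d\log s\Big].
\end{align*}
We claim that the bracket is at most $\cE(\tau)$. Let
\[
\phi(u)=\min_{z>0}\{uz+z^2/2-d\log z\}.
\]
The minimizer is $r(u)$, so $\phi'=r$ and $\cE(\tau)=\phi(\lambda)-\phi(\tau\lambda)$. If $\sigma\le r(\lambda)/\tau$, then $s\sigma=r(\lambda)$ and the bracket equals
\[
\phi(\lambda)-(\tau\lambda\sigma+\sigma^2/2-d\log\sigma)\le\cE(\tau).
\]
If $\sigma\ge r(\lambda)/\tau$, then $s=\tau$ and the bracket equals $-(1-\tau^2)\sigma^2/2-d\log\tau$. This is largest at $\sigma=r(\lambda)/\tau$, which the first case covers.

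Thus $\E\Gamma_j\ge\delta$ whenever $\gap(\ell_j)>\cE(\tau)+\delta$. Since $\log V=O(\Lambda)$, Lemma \ref{lem:progress} proves a). Part b) follows by rounding the cuts; see Appendix \ref{app:proofs}.
\end{proof}

Every run has $\ell_N\le f$. The resulting rejection sampler is therefore always exact, and only its cost is random.

\section{Rejection sampling from non-smooth potentials}\label{sec:nonsmooth}

We first combine Theorems \ref{thm:lower} and \ref{thm:upper}, and then specialize the upper bound to gauges of convex bodies.

\subsection{The optimal exponent and the optimal stepsize}

The first theorem identifies the exponent with its constant. The second gives its order uniformly in $S$. Both are proved in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:exponent}
Let $d\to\infty$, with $S\ge1$ and $\lambda=M\sqrt\eta$ depending on $d$.
\begin{itemize}
\item[a)] If $(\log S)/d\to\alpha\in(0,\infty)$ and $\log(1+\lambda)=o(d)$, then
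\[
\log A_S(\cL_\lambda)=(1+o(1))\,\cE\big(\sqrt{1-e^{-2\alpha}}\big)+O(1).
\]
\item[b)] If $\log S=o(d)$ and $\lambda=O(\sqrt d)$, then $\log A_S(\cL_\lambda)\ge(1-o(1))\cE(0)-\log2$. By Proposition \ref{prop:gauss}, the Gaussian proposal attains this exponent.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:step}
Let $d\ge12$, $\eta M^2\le d$ and $S\ge d^C$. Then
\[
\frac1{16}S^{-2/d}M\sqrt{\eta d}-\log2\ \le\ \log A_S(\cL_\lambda)\ \le\ CS^{-2/d}M\sqrt{\eta d}+3.
\]
The lower bound holds for every $S\ge1$.
\end{theorem}

The classes $\cL_\lambda$ increase with $\eta$. So for $d^C\le S\le(cd)^{d/2}$, the largest stepsize with $A_S\le e^4$ has order $S^{4/d}/(M^2d)$, as stated in Table \ref{tab}. At $\eta=1/M^2$, every scheme with $e^{o(d)}$ bits needs $\exp((1-o(1))\sqrt d)$ expected trials on some potential. In contrast, the exact sampler of \cite{VN} uses $O(1)$ expected evaluations at this stepsize.

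\subsection{Circumscribed polytopes}

Macbeath \cite{Mac} proved that ellipsoids are the hardest bodies to approximate in volume by inscribed polytopes with a given number of vertices. Approximation of general bodies up to dilation is studied in \cite{Bar,NNR}. Theorem \ref{thm:upper} gives an asymptotic counterpart of Macbeath's theorem for circumscribed polytopes. The proof is in Appendix \ref{app:proofs}.

\begin{corollary}\label{cor:polytope}
Let $\tau\in(0,1)$. Every convex body $K\subset\R^d$ lies in a polytope $P$ that has at most $(1-\tau^2)^{-d/2}d^Ce^{C\tau\sqrt{d\log d}}$ facets and satisfies $\vol P\le e^{2/d}\tau^{-d}\vol K$. Conversely, every polytope $P\supset\B$ with at most $(1-\tau^2)^{-(d-1)/2}/e$ facets satisfies $\vol P\ge\tau^{-d}\vol\B$.
\end{corollary}

\section{Rejection sampling from smooth potentials}\label{sec:smooth}

Now let $F$ be convex and $L$-smooth, and put $\beta=\eta L$. We treat the mode $x^*$ as given. Replacing $f$ by $f(x^*+\cdot)-f(x^*)+\inner{x^*}{\cdot}$ translates the target and puts $f$ in
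\[
\cF_\beta=\{f:\ f\text{ is convex and $\beta$-smooth},\ f(0)=0,\ \nabla f(0)=0\}.
\]
The role of $\cE$ is played by
\[
\cEs(\tau)=d\log\frac{b+\tau}{1+b\tau},\qquad b=\sqrt{1+\beta}.
\]
The Gaussian proposal has cost at most $(1+\beta)^{d/2}=e^{\cEs(0)}$, because $0\le f\le\beta\|\cdot\|^2/2$. This is the calculation behind \cite[Proposition 5.2]{LC}.

\subsection{Lower and upper bounds}

The hard potential is the squared distance to a ball with spikes.

\begin{theorem}\label{thm:smooth-lower}
Let $\beta>0$, $\tau\in(0,1)$ and $A=\frac12\exp((1-1/d)\cEs(\tau))$. If $3(S+1)\le n(\tau)$, then $A_S(\cF_\beta)\ge A$. If $1\le Q\le n(\tau)/12$, then every $Q$-query construction has cost at least $A$ with probability at least $1/4$ on some $f\in\cF_\beta$.
\end{theorem}
\begin{proof}
Define $t\in(0,1)$ by $n(t)=n(\tau)/e$, and put
\[
k^2=\frac{d-1}{b(b+\tau)(1+b\tau)},\qquad a=kb,\qquad z_0=k(1+b\tau),\qquad z_1=k(b+\tau).
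\]
For $|U|\le n(t)$, let $f_U=\frac\beta2\dist(\cdot,aK_{t,U})^2\in\cF_\beta$. Write $\Psi(v)=\E\exp(-\frac\beta2(\|G\|-v)_+^2)$.

For $u\in U$ we have $\E e^{-f_U(\|G\|u)}\ge\Psi(a)$. The level set $\{f_U\le z\}$ is $aK_{t,U}+\sqrt{2z/\beta}\,\B$. By Lemma \ref{lem:width}, it has $w\le\tau a+\sqrt{2z/\beta}$, so \eqref{eq:ury} gives $Z(f_U)\le\Psi(\tau a)$. If $U$ contains a light vector for $\rho$, it follows that $\cost(\rho,f_U)\ge\Psi(a)/(2\Psi(\tau a))$.

Up to a factor depending only on $d$, we have $\Psi(v)=\int_0^\infty e^{-W_v(z)}dz$, where
\[
W_v(z)=\frac\beta2(z-v)_+^2+\frac{z^2}2-(d-1)\log z.
\]
The identities $z_0-\tau a=k$, $z_1-a=\tau k$ and $z_1^2-z_0^2=\beta k^2(1-\tau^2)$, together with the choice of $k$, give
\[
W_{\tau a}'(z_0)=W_a'(z_1)=0,\qquad W_{\tau a}(z_0)-W_a(z_1)=(d-1)\log(z_1/z_0).
\]
Both functions have locally Lipschitz derivatives. Since $z_0\le z_1$, for almost every $x>-z_0$,
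\[
W_{\tau a}''(z_0+x)=1+\beta\mathbf 1_{x>-k}+\frac{d-1}{(z_0+x)^2}\ge1+\beta\mathbf 1_{x>-\tau k}+\frac{d-1}{(z_1+x)^2}=W_a''(z_1+x).
\]
Hence $W_{\tau a}(z_0+x)\ge W_a(z_1+x)+(d-1)\log(z_1/z_0)$ for all $x>-z_0$. Integrating gives $\Psi(a)/\Psi(\tau a)\ge(z_1/z_0)^{d-1}=2A$. Since $S+1\le n(t)$, Lemma \ref{lem:light} proves the first claim.

For the second claim, take $U=\{u\}$ and $f_\circ=\frac\beta2\dist(\cdot,at\B)^2$. If $|\inner ux|\le t\|x\|$, then the projections of $x$ onto $aK_{t,U}$ and onto $at\B$ coincide. So $f_U$ and $f_\circ$ have the same values and gradients on the segment $[0,x]$. The proximal points of $f_\circ$ at $x$ lie on this segment, and are therefore also those of $f_U$. Since $Q/n(t)\le1/4$, the last paragraph of the proof of Theorem \ref{thm:lower} applies with $t$ in place of $\tau$.
\end{proof}

To match this bound, the model has to use smoothness. With $p_i=\nabla f(y_i)$ and $\theta$ ranging over probability vectors, put
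\begin{equation}\label{eq:model}
\ell_j(x)=\max_\theta\sum_{i=0}^j\theta_i\Big(c_{y_i}(x)+\frac{\|p_i-\bar p_\theta\|^2}{2\beta}\Big),\qquad\bar p_\theta=\sum_{i=0}^j\theta_ip_i.
\end{equation}
This is the lower model from smooth convex interpolation; see \cite{FN,THG}. It is convex and Lipschitz, and it increases with $j$. Averaging the standard inequalities $f(x)\ge c_{y_i}(x)+\|\nabla f(x)-p_i\|^2/(2\beta)$ with weights $\theta_i$ shows that $\ell_j\le f$.

\begin{theorem}\label{thm:smooth-upper}
Run Algorithm \ref{alg} with $s=(1+b\tau)/(b+\tau)$ in step 2 and the model \eqref{eq:model} in step 4. Then Theorem \ref{thm:upper} holds with $\cF_\beta$ and $\cEs$ in place of $\cL_\lambda$ and $\cE$, and with $\Lambda=\log(2d(1+\beta)/\delta)$.
\end{theorem}
\begin{proof}
We have $\tau\le s\le1$ and
\begin{equation}\label{eq:s}
\beta(s-\tau)^2=(1-\tau^2)(1-s^2).
\end{equation}
Fix an iteration and write $\ell=\ell_j$. Then $0=\ell_0\le\ell\le f\le\beta\|\cdot\|^2/2$. In particular, $\ell$ is nondecreasing along rays from $0$, so $\|X\|$ is stochastically dominated by $\|G\|$. With Lemma \ref{lem:transport} a), this gives
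\begin{equation}\label{eq:smoothmoment}
\E\|Y\|^2\le\E\|X\|^2\le d,\qquad\E\big[(f-\ell)(X)^2\big]\le\beta^2d^2.
\end{equation}

Let $p=\nabla f(Y)$, $q=\nabla\ell(X)$ and $H=\|p-q\|^2/(2\beta)$. The gradient $q$ exists almost surely, and it equals $\bar p_\theta$ for a maximizer $\theta$ in \eqref{eq:model} at $X$. For $\|v\|=\|X\|$ we have $\inner qv\le\ell(X+v)\le2\beta\|X\|^2$, so $\|q\|\le2\beta\|X\|$. Together with $\|p\|\le\beta\|Y\|$, this yields $\E H\le9\beta d/2$.

Give weight $\epsilon\in[0,1]$ to the new cut and weights $(1-\epsilon)\theta_i$ to the old ones. The variance formula for a mixture shows that
\begin{equation}\label{eq:null}
\Gamma_j\ge\epsilon D-\epsilon^2H,\qquad D:=c_Y(X)-\ell(X)+H.
\end{equation}
Let $\nu^2=\Var p$. Since $p$ is a function of $G'$ and $q$ is a function of $G$, \eqref{eq:mehler} gives
\[
\E\|p-q\|^2\ge\nu^2+\Var q-2\tau\nu\sqrt{\Var q}\ge(1-\tau^2)\nu^2.
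\]
By Lemma \ref{lem:transport} a), minimization over $\nu$, and \eqref{eq:s},
\[
\E\inner p{\hat X-Y}+\E H\ge-\nu(s-\tau)\sigma+\frac{(1-\tau^2)\nu^2}{2\beta}\ge-\frac{(1-s^2)\sigma^2}2.
\]
Adding Lemma \ref{lem:transport} b), we get
\[
\E D\ge\gap(\ell)+d\log s=\gap(\ell)-\cEs(\tau).
\]
If the right side exceeds $\delta$, then \eqref{eq:null} with $\epsilon=\delta/(1+9\beta d)$ gives $\E\Gamma_j\ge\epsilon\delta/2$. Lemma \ref{lem:progress} with $V=2(1+9\beta d)/\delta^2$ proves a). Part b) is proved in Appendix \ref{app:proofs}.
\end{proof}

\subsection{The optimal exponent and the optimal stepsize}

The two bounds combine as in Section \ref{sec:nonsmooth}. Details are in Appendix \ref{app:proofs}.

\begin{theorem}\label{thm:smooth-total}
Let $\beta=\eta L$ and $S\ge1$.
\begin{itemize}
\item[a)] If $d\to\infty$, $(\log S)/d\to\alpha\in(0,\infty)$ and $\log(1+\beta)=o(d)$, then
\[
\log A_S(\cF_\beta)=(1+o(1))\,\cEs\big(\sqrt{1-e^{-2\alpha}}\big)+O(1).
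\]
\item[b)] If $d\to\infty$, $\log S=o(d)$ and $\beta=O(1)$, then $A_S(\cF_\beta)\ge\frac12(1+\beta)^{(1-o(1))d/2}$.
\item[c)] If $d\ge12$, $\beta\le1$ and $S\ge d^C$, then
\[
cS^{-2/d}\eta Ld-\log2\le\log A_S(\cF_\beta)\le CS^{-2/d}\eta Ld+3.
\]
\end{itemize}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Within classical rejection sampling, the Gaussian proposal of Liang and Chen has the optimal worst-case stepsize, up to a constant, unless exponentially much information about the potential is used. With that much information, the best exponent is given by \eqref{eq:intro} and is attained by a bundle method.

Two questions remain. The first is to find the corresponding exponent for potentials with H\"older continuous subgradients. The second is whether the transport map in Algorithm \ref{alg} can be replaced by a query rule that runs in time polynomial in the size of the bundle.

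\appendix
\section{Technical results}

\begin{lemma}\label{lem:radial}
For $u\ge0$, we have $(1-1/d)\,r(u)\le-(\log\psi)'(u)\le r(u)$.
\end{lemma}
\begin{proof}
Let $R$ have density proportional to $z^{d-1}e^{-uz-z^2/2}$ on $(0,\infty)$. Then $\bar r:=\E R=-(\log\psi)'(u)$. Integration by parts gives
\[
\E[R^2+uR]=d,\qquad\E[R+u]=(d-1)\E[1/R].
\]
By Jensen's inequality, $d-1\le\bar r^2+u\bar r\le d$. The increasing function $z^2+uz$ equals $d$ at $r(u)$ and is at most $d-1$ at $(1-1/d)r(u)$. Both bounds follow.
\end{proof}

\begin{lemma}\label{lem:change}
Let $\Pb_\tau$ be the law of the correlated pair $(G,G')$. If $u>0$ and $\Pb_\tau(B)\ge2e^{-u}$, then
\[
(\gamma\otimes\gamma)(B)\ge(1-\tau^2)^{d/2}\exp(-2\tau\sqrt{du}-3u).
\]
\end{lemma}
\begin{proof}
Under $\Pb_\tau$, the vectors $\xi=(G+G')/\sqrt{2(1+\tau)}$ and $\zeta=(G-G')/\sqrt{2(1-\tau)}$ are independent standard Gaussians. With $W=(\|\xi\|^2-\|\zeta\|^2)/2$,
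\[
\frac{d(\gamma\otimes\gamma)}{d\Pb_\tau}=(1-\tau^2)^{d/2}e^{-\tau W}.
\]
For $0\le\theta\le1/2$ we have $\E e^{\theta W}=(1-\theta^2)^{-d/2}\le e^{d\theta^2}$. Chernoff's bound with $\theta=\min\{\sqrt{u/d},1/2\}$ gives $\Pb_\tau(W>2\sqrt{du}+2u)\le e^{-u}$. Now integrate the density over $B\cap\{W\le2\sqrt{du}+2u\}$, which has $\Pb_\tau$-probability at least $e^{-u}$.
\end{proof}

\section{Missing proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma \ref{lem:width}]
The variable $1-\inner u\omega^2$ has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law. Its density relative to $\mathrm{Beta}(\frac{d-1}2,1)$ is increasing, so its distribution function at $v$ is at most $v^{(d-1)/2}$. This is the first claim.

For $K=K_{t,U}$ we have $h_K(\omega)=\max\{t,\max_{u\in U}|\inner u\omega|\}$. A union bound gives
\[
w(K)^2\le\E h_K(\omega)^2\le t^2+n(t)\int_t^12z(1-z^2)^{(d-1)/2}dz=t^2+\frac{2(1-t^2)}{d+1}.
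\]
The second claim follows from $\sqrt{1+2x}\le1+x$. If $n(\tau)=e\,n(t)$, then
\[
1-w(K)^2\ge\frac{d-1}{d+1}(1-t^2)=\frac{d-1}{d+1}e^{2/(d-1)}(1-\tau^2)\ge1-\tau^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:progress}]
Condition on a past with $\gap(\ell_j)>\Delta$. Since $0\le\Gamma_j\le(f-\ell_j)(X)$, the Paley--Zygmund inequality gives
\[
\Pb_\tau\big(\Gamma_j\ge1/(2V)\big)\ge1/(4V^4)=2e^{-u},\qquad u:=\log(8V^4).
\]
For each outcome of $G'$,
\[
\gap(\ell_j)-\gap(\ell_{j+1})\ge1-\frac{Z(\ell_{j+1})}{Z(\ell_j)}=\int\big(1-e^{-\Gamma_j(g,G')}\big)d\gamma(g).
\]
By Lemma \ref{lem:change} and $1-e^{-1/(2V)}\ge1/(4V)$, the expected decrease of the gap is at least
\[
\epsilon=\frac{(1-\tau^2)^{d/2}}{4V}\exp(-2\tau\sqrt{du}-3u).
\]
The gaps are nonnegative and nonincreasing, and Jensen's inequality gives $\gap(\ell_0)\le\int(f-\ell_0)\,d\pi_{\ell_0}\le V$. Summing the expected decreases, we get
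\[
N\epsilon\,\Pb(\gap(\ell_N)>\Delta)\le\epsilon\sum_{j<N}\Pb(\gap(\ell_j)>\Delta)\le V.
\]
So $N\ge10V/\epsilon$ suffices.
\end{proof}

\begin{proof}[Proof of part b) of Theorems \ref{thm:upper} and \ref{thm:smooth-upper}]
Recall that $N\ge e^{C_0\Lambda}$. By Lemma \ref{lem:transport} a) and \eqref{eq:moment}, or by \eqref{eq:smoothmoment}, every query point has $\E\|y_j\|^2\le N$. With probability at least $3/4$, all of them have norm at most $2N$. Fix a run in which this holds together with the conclusion of a). The slopes and intercepts of its cuts are bounded by $N^C$.

Round each of these coefficients toward zero to a multiple of $N^{-C'}$, for a large universal $C'$. The rounded bundle takes $O(dN\log N)$ bits, and its model $\tilde\ell$ satisfies
\[
|\tilde\ell(x)-\ell_N(x)|\le(1+\|x\|)/N.
\]
For \eqref{eq:model} this uses $\|p_i\|\le2\beta N$: changing each slope by at most $\epsilon$ in norm changes the variance term by at most $4N\epsilon$.

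The function $\ell^-=\tilde\ell-(1+\|\cdot\|)/N$ is determined by the bits and is a minorant of $f$. Let $X\sim\pi_{\ell_N}$. This law is $1$-strongly log-concave, so $\log\E e^{a\|X\|}\le a\E\|X\|+a^2/2$. Using \eqref{eq:moment} or \eqref{eq:smoothmoment} again,
\[
\log\frac{Z(\ell^-)}{Z(\ell_N)}\le\log\E e^{2(1+\|X\|)/N}\le\frac{2(2+\E\|X\|)}N\le\delta.
\]
Now apply \eqref{eq:gap} to $\ell^-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exponent}]
For a), let $\tau_\alpha=\sqrt{1-e^{-2\alpha}}$ and fix $0<\tau_-<\tau_\alpha<\tau_+<1$. For large $d$, Theorem \ref{thm:lower} applies at $\tau_+$, and Theorem \ref{thm:upper} applies at $\tau_-$ with $\delta=1$. Thus
\[
(1-o(1))\cE(\tau_+)-\log2\le\log A_S\le\cE(\tau_-)+2.
\]
The function $\cE$ vanishes at $1$, and $-\cE'(\tau)=\lambda r(\tau\lambda)$ varies by a factor of at most $1/\tau_-$ on $[\tau_-,1]$. Hence $\cE(\tau_\pm)/\cE(\tau_\alpha)\to1$ as $\tau_\pm\to\tau_\alpha$, uniformly in $d$ and $\lambda$. This proves a).

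For b), take $\tau^2=2\log(S+d)/(d-1)$. Then $\tau\to0$, $\tau^2d\to\infty$ and $n(\tau)\ge S+1$. When $\lambda=O(\sqrt d)$, the derivative $-\cE'$ varies by a bounded factor on $[0,1]$. So $\cE(\tau)=(1-o(1))\cE(0)$, and Theorem \ref{thm:lower} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}]
Since $\lambda\le\sqrt d$, we have $r(\lambda)\ge\sqrt d/2$, and \eqref{eq:Ebounds} gives
\begin{equation}\label{eq:order}
(1-\tau^2)\lambda\sqrt d/4\le\cE(\tau)\le(1-\tau^2)\lambda\sqrt d.
\end{equation}
If $S^{2/d}>d$, the claimed lower bound is negative. Otherwise, since $d\ge12$,
\[
(3(S+1))^{2/(d-1)}\le(6S)^{2/(d-1)}\le S^{2/d}(36d)^{1/(d-1)}\le2S^{2/d}.
\]
So the choice $1-\tau^2=S^{-2/d}/2$ gives $n(\tau)\ge3(S+1)$ and $1-3/(\tau^2d)\ge1/2$. Theorem \ref{thm:lower} and \eqref{eq:order} yield the lower bound.

For the upper bound take $\delta=1$, so that $\Lambda=O(\log d)$. When $1-\tau^2\ge1/d$, Theorem \ref{thm:upper} b) needs at most $(C_1/(1-\tau^2))^{d/2}$ bits, for a universal $C_1$. If $S^{2/d}\ge2C_1$, use $1-\tau^2=\max\{C_1S^{-2/d},1/d\}$. Otherwise use $\tau=d^{-1/2}$, which needs at most $d^C$ bits. In both cases \eqref{eq:order} gives $\cE(\tau)\le2C_1S^{-2/d}\lambda\sqrt d+1$.
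\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:polytope}]
By John's theorem we may assume $\B\subset K\subset d\B$. Apply Theorem \ref{thm:upper} a) to $f=\lambda\|\cdot\|_K$ with $\lambda=d^3$ and $\delta=1/d$, and fix a successful run. Since $f$ is positively homogeneous, its cuts are linear. The polytope $P=\{\ell_N\le\lambda\}\cap[-d,d]^d$ contains $K$, has at most $N+1+2d$ facets, and satisfies $\lambda\|\cdot\|_P\ge\ell_N$. By \eqref{eq:Ebounds},
\[
Z(\lambda\|\cdot\|_P)\le e^{1/d}\tau^{-d}Z(f)\le e^{1/d}\tau^{-d}(2\pi)^{-d/2}d!\,\lambda^{-d}\vol K.
\]
Let $X$ have Lebesgue density proportional to $e^{-\lambda\|x\|_P}$. Then $\lambda\|X\|_P$ is Gamma distributed with shape $d$, and $\|X\|\le d^{3/2}\|X\|_P$. Hence $\E\|X\|^2\le2/d$. By Jensen's inequality,
\[
Z(\lambda\|\cdot\|_P)\ge e^{-1/d}(2\pi)^{-d/2}d!\,\lambda^{-d}\vol P,
\]
which proves the first claim.

For the converse, let $U$ be the set of unit facet normals of $P$, and define $t$ by $n(t)=n(\tau)/e$. Then $P$ contains the polar body of $K_{t,U}$. By polar integration, Jensen's inequality and Lemma \ref{lem:width},
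\[
\vol P/\vol\B\ge\E\big[h_{K_{t,U}}(\omega)^{-d}\big]\ge w(K_{t,U})^{-d}\ge\tau^{-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth-total}]
The function $\cEs$ vanishes at $1$, and
\[
-\cEs'(\tau)=\frac{\beta d}{(b+\tau)(1+b\tau)}.
\]
This derivative varies by a factor of at most $\tau_-^{-2}$ on $[\tau_-,1]$, and by a bounded factor on $[0,1]$ when $\beta=O(1)$. Parts a) and b) follow from Theorems \ref{thm:smooth-lower} and \ref{thm:smooth-upper}, with the choices of $\tau$ made in the proof of Theorem \ref{thm:exponent}.

For $\beta\le1$, integrating the derivative gives $c(1-\tau^2)\beta d\le\cEs(\tau)\le(1-\tau^2)\beta d$. With this in place of \eqref{eq:order}, the choices of $\tau$ in the proof of Theorem \ref{thm:step} give c).
\end{proof}

\end{document}
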